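# A Short Analysis of the Voting Algorithm for Implanted Additive Biclusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao, Wang, Liu, and Jiang (2008) gave a three-phase voting algorithm that recovers a noisy $k\times k$ additive bicluster from an $n\times m$ matrix ($n\ge m$) with independent, uniform background entries in $\{0,\dots,L-1\}$. We give a short proof of their main theorem. Like the original proof, it needs $L\ge3$ and a noise rate $\theta<1/2$. For $k\ge\max\{C_1\sqrt{m\log m},\,C_2\log m\}$, where $C_1$ and $C_2$ are explicit functions of $L$ and $\theta$ no larger than the original constants, we show that the unmodified algorithm fails with probability at most $8n^2m^{-31}$. Under the original assumption $n<m^3$ this is at most $8m^{-25}$, compared with the original bound $9m^{-2}$. The proof makes one application of Hoeffding's inequality and one union bound, and then traces the algorithm deterministically.

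**Key words:** additive bicluster, exact recovery, Hoeffding's inequality, majority vote, probabilistic analysis.

## 1. INTRODUCTION

A bicluster is a submatrix whose entries follow a common pattern. In gene expression data it represents genes that behave alike under some of the experimental conditions (Cheng and Church, 2000; Madeira and Oliveira, 2004). One way to assess a biclustering algorithm is to hide such a submatrix in a random matrix and ask whether the algorithm finds it. Xiao et al. (2008) proved a guarantee of this kind for an $O(n^2m)$ time voting algorithm. The purpose of this article is to simplify their proof. We first recall their setting.

Let $n\ge m\ge k$ and $m\ge 2$, and put $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$. Intervals such as $[0,L-1]$ consist of integers. Logarithms may be taken throughout to base $e$ or to base $2$.

**Additive model:** Let $I_B\subseteq I$ and $J_B\subseteq J$ have $k$ elements each. A matrix $B=(b_{i,j})_{i\in I_B,\,j\in J_B}$ with entries in $[0,L-1]$ is *additive* if any two of its rows differ by a constant. Taking $(y_j)_{j\in J_B}$ to be one of these rows, we can write
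$$b_{i,j}=x_i+y_j,\qquad y_j\in[0,L-1].$$

**The probabilistic additive model:** The input is an $n\times m$ matrix $(a_{i,j})$ with independent entries. An entry in $I_B\times J_B$ is *kept* with probability $1-\theta$, in which case $a_{i,j}=b_{i,j}$. All other entries, inside or outside $I_B\times J_B$, are drawn uniformly from $[0,L-1]$.

**The implanted additive bicluster problem:** Recover $(I_B,J_B)$ from the input, given $k$ and $L$. We treat $B$, $I_B$, and $J_B$ as fixed and arbitrary, so our bounds also hold when the rows and columns are shuffled at random.

**Our results:** Suppose that $L\ge3$ and $0\le\theta<1/2$, and define
$$\beta=(1-\theta)^2\Big(1-\frac1L\Big),\qquad \gamma=\frac12-\max\Big\{\theta,\frac1L\Big\}.$$
We prove that the voting algorithm succeeds with probability at least $1-8n^2m^{-31}$ whenever
$$k\ \ge\ \max\Big\{\frac8\beta\sqrt{m\log m},\ \frac{16L}{\gamma^2}\log m\Big\}.\tag{1}$$
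This implies Theorem 8 and Corollary 9 of Xiao et al. (2008), with their constants and with smaller failure probabilities (Corollary 4 below). Their statements leave two conditions implicit: that $\theta<1/2$, and that their constant $c$ is positive, which forces $L\ge3$. Their proof uses both, and the Appendix shows that the statements are false if either is omitted.

The original proof is the only earlier one we know. It has five lemmas, numbered 3–7 there. The first finds a reference row with little noise. The next three analyze the phases for that row, each assuming that the preceding step succeeded. Together these four lemmas make seven separate tail estimates. The fifth excludes false output from the other reference rows. Three points let us shorten this.

1. *No good reference row has to be found.* We average over the noise in both of the rows being compared. After the first phase, the noise in the reference row cancels exactly.
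2. *False output needs no separate argument.* On a single event, every reference row is either discarded in the first phase or leads to the correct answer.
3. *The phases need no separate tail estimates.* Each vote that takes place reads one of a few lists, up to an additive shift. These lists can be specified before the input is drawn, and one estimate controls them all.

The algorithm and Observation 1 are due to Xiao et al. (2008), and our Observation 2 sharpens their Observation 2. Controlling all pairwise counts by concentration and a union bound is a standard technique for planted problems. Common-neighbor counting goes back to Dyer and Frieze (1989), and Chen and Xu (2016) analyze it for many clusters. Kučera (1995) used degree counting for planted cliques. For binary matrices with block structure, Barman and Dabeer (2012) cluster rows by counting agreements; see also Xu et al. (2014). Our contribution is to arrange this standard technique so that it covers all phases and all rounds of the voting algorithm at once.

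Section 2 describes the algorithm, and Section 3 contains the proof. The only outside result used is Hoeffding's inequality.

## 2. THE THREE-PHASE VOTING ALGORITHM

Partition $I$ into *classes* as follows. Two rows $i,i'\in I_B$ are in the same class when $x_i=x_{i'}$, and each row outside $I_B$ forms a class by itself. A class is *large* if it has at least $k/L$ rows. The classes do not depend on the random entries.

**Observation 1.** *The set $I_B$ is a union of at most $L$ classes. In particular, a large class exists.*

**Proof.** Fix $j\in J_B$. The class of $i\in I_B$ is determined by $b_{i,j}\in[0,L-1]$. ■

**Observation 2.** *The expected number of columns in which two distinct input rows agree is $m/L+\beta k$ if the rows are in the same class, and at most $m/L$ otherwise.*

**Proof.** Consider their two entries in one column. Given that these are not both kept, they agree with probability $1/L$. If both are kept, they agree exactly when the rows are in the same class. This gives the bound for different classes. For rows in the same class, each of the $k$ columns of $J_B$ has both entries kept with probability $(1-\theta)^2$, so its agreement probability is $1/L+\beta$. ■

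A *majority value* of a list is a value occupying more than half of its positions. Put $t=4\sqrt{m\log m}$. The algorithm of Xiao et al. (2008) runs the following round for each *reference row* $i^*\in I$ in turn.

**Distance matrix.** Form the matrix $D$ with entries $d_{i,j}=a_{i,j}-a_{i^*,j}$.

**The first phase.** Let $I_0$ be the set of rows of $D$ with more than $m/L+t$ zeros. If $|I_0|<k/L$, abandon this round.

**The second phase.** Let $J_1$ be the set of columns $j$ for which $(d_{i,j})_{i\in I_0}$ has a majority value, and call that value $u_j$. For each $j\in J_1$, subtract $u_j$ from the whole of column $j$ of $D$.

**The third phase.** Let $I_1$ be the set of rows $i$ for which the corrected list $(d_{i,j})_{j\in J_1}$ has a majority value. If $|I_1|\ge k$ and $|J_1|\ge k$, output $(I_1,J_1)$ and stop.

## 3. ANALYSIS OF THE ALGORITHM

**Lemma 1 (Hoeffding, 1963).** *If $X$ is a sum of $s$ independent $\{0,1\}$-valued random variables, then $\Pr(|X-\mathbb EX|\ge\lambda)\le2e^{-2\lambda^2/s}$ for every $\lambda>0$.*

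Consider the following lists:

- **(a)** $(a_{i,j}-a_{i',j})_{j\in J}$, for each ordered pair of distinct rows $i,i'$;
- **(b)** $(a_{i,j})_{i\in C}$, for each large class $C$ and each column $j$;
- **(c)** $(a_{i,j}-y_j)_{j\in J_B}$, for each row $i$.

Their index sets are fixed in advance, so the terms within each list are independent. Call the input *typical* if, in each of these lists, the number of occurrences of every value differs from its expectation by less than $4\sqrt{s\log m}$, where $s$ is the length of the list.

**Lemma 2.** *If $k>L$, the input is typical with probability at least $1-8n^2m^{-31}$.*

**Proof.** Since $k/L>1$, every large class lies in $I_B$, so there are at most $L$ of them. As $L<m\le n$, the number of lists is at most $n(n-1)+Lm+n\le2n^2$. All terms lie in $[-L+1,L-1]$, which has fewer than $2m$ elements. By Lemma 1, a given value in a given list violates the required bound with probability at most $2e^{-32\log m}\le2m^{-32}$. The union bound gives a total of at most $2n^2\cdot2m\cdot2m^{-32}$. ■

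The rest of the argument is deterministic. The probabilities and expectations mentioned in it are the unconditional ones of the model, as in the definition of a typical input.

**Theorem 3.** *Let $L\ge3$ and $0\le\theta<1/2$, and suppose that (1) holds. Then the voting algorithm outputs $(I_B,J_B)$ on every typical input, and hence with probability at least $1-8n^2m^{-31}$.*

**Proof.** Condition (1) gives $\beta k\ge2t$ and $k>L$. In particular, Lemma 2 applies and every large class lies in $I_B$. Fix a typical input.

A list of type (b) or (c) has length $s\ge k/L\ge16\gamma^{-2}\log m$. Its counts therefore differ from their expectations by less than $4\sqrt{s\log m}\le\gamma s$. Since $1-\theta\ge\frac12+\gamma$ and $\frac1L\le\frac12-\gamma$, such a list obeys the following rule.

> $(*)$ If each term equals $v$ with probability at least $1-\theta$, then $v$ is the majority value. If each term is uniform on a set of $L$ values, then there is no majority value.

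Consider a round with any reference row $i^*$, and let $C$ be the class of $i^*$.

*First phase.* Apply Observation 2 to the lists (a). A row of $D$ outside $C$ has fewer than $m/L+t$ zeros. A row in $C\setminus\{i^*\}$ has more than $m/L+\beta k-t\ge m/L+t$ zeros. Row $i^*$ has $m\ge m/L+\beta k>m/L+t$ zeros. Thus $I_0=C$, and the round is abandoned unless $C$ is large. Suppose that $C$ is large.

*Second phase.* By $(*)$, the list $(a_{i,j})_{i\in C}$ has majority value $x_{i^*}+y_j$ when $j\in J_B$, and has none when $j\notin J_B$. The algorithm reads this list with $a_{i^*,j}$ subtracted from every term. Hence $J_1=J_B$ and $u_j=x_{i^*}+y_j-a_{i^*,j}$. The corrected entries are
$$(a_{i,j}-a_{i^*,j})-u_j=(a_{i,j}-y_j)-x_{i^*}\qquad(i\in I,\ j\in J_B).\tag{2}$$

*Third phase.* By $(*)$, the list $(a_{i,j}-y_j)_{j\in J_B}$ has majority value $x_i$ when $i\in I_B$, and has none when $i\notin I_B$. By (2), the algorithm reads this list with $x_{i^*}$ subtracted from every term. Hence $I_1=I_B$, and the round outputs $(I_B,J_B)$.

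So a round outputs the correct answer if its reference row is in a large class, and outputs nothing otherwise. A large class exists by Observation 1. ■

To obtain the original statements, it remains only to compare constants.

**Corollary 4 (Theorem 8 and Corollary 9 of Xiao et al., 2008).** *Let $0\le\theta<1/2$ and $0<\delta<1$, and suppose that*
$$\alpha=(1-\delta)(1-\theta)^2-\frac1L>0,\qquad 0<c<\min\Big\{\frac{(1-\theta)\delta^2k}{2L},\ \frac{(1-2\theta)^2}{8L},\ \frac{(L-2)^2}{12L^3}\Big\}.$$

*(i) If $n<m^3$ and $k\ge\max\{\frac8\alpha\sqrt{m\log m},\ \frac{8\log m}c+\log(2L)\}$, the voting algorithm fails with probability at most $8m^{-25}<9m^{-2}$.*

*(ii) If $k\ge\max\{\frac8\alpha\sqrt{n\log n},\ \frac{8\log n}c+\log(2L)\}$, it fails with probability at most $8n^{-13}<9n^{-2}$.*

**Proof.** The conditions $\alpha>0$ and $c>0$ exclude $L=1$ and $L=2$, respectively. Moreover,
$$\alpha\le(1-\theta)^2-\frac1L\le\beta,\qquad c<\min\Big\{\frac{(\frac12-\theta)^2}{2L},\ \frac{(\frac12-\frac1L)^2}{3L}\Big\}\le\frac{\gamma^2}{2L}.$$
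Since $n\ge m$, condition (1) holds in both cases, and the failure probability is at most $8n^2m^{-31}$. In case (i), substitute $n<m^3$. In case (ii), use $m\ge k\ge8\sqrt{n\log n}>\sqrt n$. ■

Part (ii) concerns the algorithm with its threshold unchanged. It also holds if $t$ is raised to $4\sqrt{n\log n}$, because the proof of Theorem 3 uses only $4\sqrt{m\log m}\le t\le\beta k/2$.

## 4. CONCLUSION

For $L\ge3$, $\theta<1/2$, and $k$ satisfying (1), the voting algorithm is correct whenever three families of lists have counts close to their expectations. This gives the guarantee of Xiao et al. (2008) from one concentration estimate. It also shows that their auxiliary parameter $\delta$ is unnecessary, and that the assumption $n<m^3$ serves only to bound the number of lists. The analysis covers the algorithm of Section 2 with one implanted bicluster. It does not address the additional heuristics in their program VOTE.

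## 5. APPENDIX: THE TWO IMPLICIT CONDITIONS

Nothing in this appendix is needed for the proofs above. Xiao et al. (2008) use $\theta<1/2$ in their Lemmas 5 and 6, where a tail bound is applied with the deviation $\frac12-\theta$, which must be positive. They use $c>0$ in their Theorem 8, to make $e^{-ck}$ small. We show that neither condition can be omitted.

In both examples, $B$ is the zero matrix and $k$ is sufficiently large, so all the other hypotheses of both parts of Corollary 4 hold. By Lemma 2, the input is typical with probability tending to $1$ as $k\to\infty$. The first-phase argument of Theorem 3 needs only $\beta k\ge2t$. So on a typical input, every round that passes the first phase has $I_0=I_B$.

**Omitting $\theta<1/2$.** Take $\theta=3/4$, $L=100$, $\delta=1/2$, $c=10^{-4}$, and $n=m=k$. Each entry takes each value with probability at most $\frac14+\frac3{400}<\frac13$. On a typical input, every value occurs in every column fewer than $k/3+4\sqrt{k\log k}<k/2$ times. Thus $J_1$ is always empty and nothing is output.

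**Omitting $c>0$.** Take $\theta=0$, $L=2$, $\delta=1/4$, $c=-1$, and $n=m=2k$ with $k$ odd. A list of odd length with at most two distinct values always has a majority value. On a typical input, any output therefore has $J_1=J\ne J_B$.
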